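# The Exact Rate Threshold for Modified Mann-Type Subgradient Extragradient Rules with Nonincreasing Viscosity Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cui et al. proposed two rules for finding a common solution of a pseudomonotone variational inequality and a fixed-point problem in a Hilbert space. The rules involve countably many nonexpansive operators and an operator $S$ whose $n$th power is $(1+\theta_n)$-Lipschitz. Their analysis assumes $\theta_n/\alpha_n\to0$, where $\alpha_n$ is the viscosity parameter. We determine how large this ratio may be when $\{\alpha_n\}$ is nonincreasing and the Mann parameters converge in $(0,1)$. Below an explicit constant, both rules converge strongly with no condition on the iterates. Above it, there are admissible data and a power-law sequence $\{\alpha_n\}$ for which the iterates are unbounded. The constant comes from an extremal problem for logarithmic spirals. It depends on the line-search tolerance and the first weight of the $W$-operator, and it is in general different for the two rules.

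**Keywords:** subgradient extragradient rule; asymptotically nonexpansive operator; $W$-operator; sharp threshold; strong convergence

**MSC:** 47J25; 47J20; 47H09; 47H10

## 1. Introduction

Let $H$ be a real Hilbert space and $P_C$ the metric projection onto a nonempty closed convex set $C\subset H$. An operator $S:H\to H$ is asymptotically nonexpansive [1] if
$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in H,\ n\ge1,\qquad\text{where }0\le\theta_n\to0.$$
For $A:H\to H$, let $\mathrm{VI}(C,A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

Korpelevich's extragradient method [2] and its subgradient version [3] are standard tools for finding such points. Ceng and Shang [4] combined the latter with the powers $S^n$ and finitely many nonexpansive operators. Cui et al. [5] passed to a countable family $\{S_i\}$ by means of its $W$-operators $W_n$, with weights $\xi_i$ (see Section 2). Given a contraction $g$, a strongly monotone operator $F$ and $\mu>0$, their Algorithms 4 and 5 can be written as follows.

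> **Rules I and II** (see [5]). Choose $\gamma>0$, $l,\nu\in(0,1)$ and $x_0,x_1\in H$.
>
> **Step 1.** Let $w_n=x_n+\epsilon_n(x_n-x_{n-1})$.
> In Rule I, let $u_n=(1-\sigma_n)w_n+\sigma_nW_nw_n$ and $v_n=x_n$.
> In Rule II, let $u_n=(1-\sigma_n)x_n+\sigma_nW_nw_n$ and $v_n=u_n$.
>
> **Step 2.** Let $\varsigma_n$ be the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_C(u_n-\varsigma_nAu_n)$ satisfies $\varsigma_n\|Au_n-Ay_n\|\le\nu\|u_n-y_n\|$. Let $q_n=P_{C_n}(u_n-\varsigma_nAy_n)$, where $C_n=\{y:\langle u_n-\varsigma_nAu_n-y_n,y-y_n\rangle\le0\}$.
>
> **Step 3.** Let $z_n=S^nq_n$ and $x_{n+1}=\beta_nv_n+(1-\beta_n)z_n+\alpha_n(g(x_n)-\mu Fz_n)$.

According to [5], if $\theta_n/\alpha_n\to0$, then convergence is equivalent to the two conditions $S^nx_n-S^{n+1}x_n\to0$ and $\sup_n\|x_n-x_{n-1}\|<\infty$.

Ratio hypotheses of this type go back to Lim and Xu [6]. Suppose that $F$ is $\eta$-strongly monotone, $g$ is $\delta$-Lipschitz and $\beta_n\to\beta$. Comparing Lipschitz constants at each step leads to the bound $(\mu\eta-\delta)/(1-\beta)$ for the ratio; see [7] for a condition of this elementary kind. Recent sharp results concern Halpern's iteration for one Lipschitz map [8] and the existence of fixed points of uniformly Lipschitzian maps [9]. We know of no result on the following question.

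*How much expansiveness can each rule tolerate, and is Rule II better than Rule I in this respect?*

For $K>0$, define $s=s(K)\in(0,1)$ and $\Lambda(K)$ by
$$1-\frac{1+\log s}{s}=\frac1K,\qquad \Lambda(K)=s(1-\log s).\tag{1}$$
The function $\Lambda$ increases continuously and strictly from $0$ to $1$, and $\Lambda(1)=2/e$. Let $\sigma_n\to\sigma$, and put
$$\lambda=\sigma\xi_1,\quad \kappa_1=\frac{\lambda}{1-\lambda},\quad \kappa_2=\frac{1+\nu}{1-\nu},\quad K=K_1+\kappa_2,\quad
K_1=\begin{cases}\kappa_1&\text{(Rule I)},\\ \big(\beta+\frac{1-\beta}{\kappa_1}\big)^{-1}&\text{(Rule II)}.\end{cases}\tag{2}$$
We prove that, over all data satisfying conditions (C1)–(C4) below with $\{\alpha_n\}$ nonincreasing, the threshold for $\limsup\theta_n/\alpha_n$ is
$$\Theta=\frac{\mu\eta-\delta}{(1-\beta)\Lambda(K)}.\tag{3}$$
Strict inequality gives strong convergence (Theorem 1), and the coefficient of $\mu\eta-\delta$ cannot be increased (Theorem 2). Rule II has the larger threshold exactly when $\sigma\xi_1>1/2$.

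Two classical ideas enter the proofs. A uniformly Lipschitzian operator is nonexpansive in an equivalent metric [10], and a near-isometry can turn a segment into a slow logarithmic spiral [11]. Our main tool, Lemma 7, is a sharp estimate of how much the shortest paths of the equivalent metric can gain by spiralling.

Section 2 collects known results, and Section 3 proves convergence. Section 4 constructs the divergent example and gives two applications. Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. An operator $A$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. For nonexpansive operators $S_i$ and weights $\xi_i$, set
$$U_{n,n+1}=I,\qquad U_{n,i}=\xi_iS_iU_{n,i+1}+(1-\xi_i)I,\qquad W_n=U_{n,1}.$$

**Lemma 1** ([12,13]). *Let $0<\xi_i\le\bar\xi<1$ and $\bigcap_i\mathrm{Fix}(S_i)\ne\emptyset$. Then $W_n$ converges uniformly on bounded sets to a nonexpansive operator $W$ with $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(S_i)$.*

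**Lemma 2** ([1,14]). *If $S$ is asymptotically nonexpansive on $H$, then $\mathrm{Fix}(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 3** (Minty's lemma; see [15]). *If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \forall y\in C\}$.*

**Lemma 4** ([16]). *Let $0\le L_{n+1}\le(1-a_n)L_n+a_nb_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $L_n\to0$.*

**Lemma 5** (Kirszbraun–Valentine [17]). *A Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

## 3. Criteria of Strong Convergence

We work under the following conditions.

- **(C1)** Each $S_i$ is nonexpansive on $H$, the operator $S$ is asymptotically nonexpansive with $\{\theta_n\}$, and $0<\xi_i\le\bar\xi<1$.
- **(C2)** $A$ is pseudomonotone and Lipschitz on $H$, and $\|Ax\|\le\liminf\|Ac_n\|$ whenever $C\ni c_n\rightharpoonup x$. The set $\Omega=\mathrm{VI}(C,A)\cap\mathrm{Fix}(S)\cap\bigcap_i\mathrm{Fix}(S_i)$ is nonempty.
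- **(C3)** $F$ is Lipschitz and $\eta$-strongly monotone, $g$ is $\delta$-Lipschitz, and $\Delta:=\mu\eta-\delta>0$.
- **(C4)** $\alpha_n,\beta_n,\sigma_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0\le\epsilon_n=O(\alpha_n)$, $\beta_n\to\beta\in(0,1)$ and $\sigma_n\to\sigma\in(0,1)$.

The set $\Omega$ is closed and convex, and $\mu F-g$ is Lipschitz and strongly monotone. Hence there is a unique $q^*=P_\Omega(I-\mu F+g)q^*$. After a translation, **we assume throughout this section that $q^*=0$**. Then $b=g(0)-\mu F(0)$ satisfies $\langle b,x\rangle\le0$ on $\Omega$.

Put $\bar\theta_n=\sup_{m\ge n}\theta_m$ and $\hat u_n=(1-\sigma_n)x_n+\sigma_nW_nx_n$. For both rules,
$$\|u_n-\hat u_n\|\le\epsilon_n\|x_n-x_{n-1}\|,\qquad \|\hat u_n\|^2\le\|x_n\|^2-\frac{1-\sigma_n\xi_1}{\sigma_n\xi_1}\|\hat u_n-x_n\|^2.\tag{4}$$
The second inequality holds because $\hat u_n=(1-\sigma_n\xi_1)x_n+\sigma_n\xi_1S_1U_{n,2}x_n$.

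**Lemma 6.** *We have $\inf\varsigma_n>0$, $\|q_n-y_n\|\le\nu\|u_n-y_n\|$, and*
$$\|u_n\|^2-\|q_n\|^2\ge\|u_n-y_n\|^2-\|q_n-y_n\|^2\ge\kappa_2^{-1}\|u_n-q_n\|^2.$$

**Proof.** The line search accepts every step not exceeding $\nu/\mathrm{Lip}(A)$, which gives the first assertion. The second follows from $y_n=P_{C_n}(u_n-\varsigma_nAu_n)$.

Next, $u_n-q_n=\varsigma_nAy_n+\tau(u_n-\varsigma_nAu_n-y_n)$ for some $\tau\ge0$. Since $0\in\mathrm{VI}(C,A)$, both terms have nonnegative inner product with $y_n$. This gives the first displayed inequality. The last follows from $a^2-c^2\ge\kappa_2^{-1}(a+c)^2$ for $0\le c\le\nu a$. □

Define the metrics
$$d_n(x,y)=\sup\{\|S^mx-S^my\|:m=0\text{ or }m\ge n\}.$$
They decrease with $n$ and lie between $\|x-y\|$ and $(1+\bar\theta_n)\|x-y\|$. Moreover, $S^n$ is $d_n$-nonexpansive.

Let $f_n(x)$ be the infimum of the $d_n$-lengths of rectifiable paths from $x$ to $0$. Then $f_n$ is $(1+\bar\theta_n)$-Lipschitz and $f_n(S^nx)\le f_n(x)$. Put $h_n(x)=f_n(x)^2-\|x\|^2$. When $\bar\theta_n\le1$,
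$$0\le h_{n+1}(x)\le h_n(x)\le3\bar\theta_n\|x\|^2,\qquad \|S^nx\|^2-\|x\|^2\le h_n(x)-h_n(S^nx).\tag{5}$$

**Lemma 7.** *Fix any $K>0$. As $n\to\infty$, uniformly in $q,z\in H$,*
$$h_n(q)-h_n(z)\le2\bar\theta_n\big(\Lambda(K)+o(1)\big)\|q\|^2+\frac1K\|q-z\|^2.$$

**Proof.** Write $\theta=\bar\theta_n$, $f=f_n$, $s=s(K)$ and $v=z-q$. If $\|v\|^2\ge3K\theta\|q\|^2$, the assertion follows from (5). Otherwise, rescale so that $\|q\|=1$. Then $\|v\|=O(\sqrt\theta)$. All error terms below depend only on $K$ and $\theta$.

Choose a path $\zeta:[0,\ell]\to H$ from $z$ to $0$ of $d_n$-length at most $f(z)+\theta^2$, parametrized by Hilbert arclength. Then $\ell=1+O(\sqrt\theta)$. Put
$$R(t)=\|\zeta(t)-q\|,\qquad E(t)=t-R(t).$$
The function $E$ is nondecreasing from $-\|v\|$ to $\ell-1$, so $R(t)=t+O(\sqrt\theta)$. We have $f(q)\le f(\zeta(t))+(1+\theta)R(t)$ and $f(\zeta(t))\le f(z)+\theta^2-t$. Therefore,
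$$f(q)-f(z)+E(t)\le\theta t+o(\theta)\qquad(0\le t\le\ell).\tag{6}$$

On $[s,\ell]$, let $\omega=(\zeta-q)/R$. Almost everywhere, $R^2\|\omega'\|^2=1-R'^2\le2E'$. Hence $\omega$ has total variation $O(\theta^{1/4})$, and
$$P(t):=\|v\|^2-\langle v,\omega(t)\rangle^2=P+o(\theta),\qquad P:=P(\ell)\le\|v\|^2.$$
Since $\omega'\perp\omega$, Young's inequality gives
$$|\langle v,\omega'\rangle|\le\frac{\sqrt{2E'(t)P(t)}}{R(t)}\le\frac stE'(t)+\frac{P}{2st}+o(\theta).\tag{7}$$

Taylor's formula gives
$$\|\zeta(t)-z\|=\|R\omega-v\|=R(t)-\langle v,\omega(t)\rangle+\frac P{2t}+o(\theta).$$
The left side equals $\|z\|$ at $t=\ell$ and is at most $s$ at $t=s$. Subtract these two relations and integrate (7). By (1),
$$\|z\|-1\le E(s)+\int_s^\ell\frac stE'(t)\,dt+\frac P2\Big(1-\frac{1+\log s}s\Big)+o(\theta)=\int E\,d\pi+\frac P{2K}+o(\theta).$$
Here $\pi$ has density $s/t^2$ on $[s,\ell]$ and an atom of mass $s/\ell$ at $\ell$. It is a probability measure, and $\int t\,d\pi=\Lambda(K)+o(1)$. Integrating (6) against $\pi$ therefore yields
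$$\big(f(q)-\|q\|\big)-\big(f(z)-\|z\|\big)\le\theta\Lambda(K)+\frac{\|v\|^2}{2K}+o(\theta).$$
Finally, $h_n=2(f-\|\cdot\|)+o(\theta)$ at both $q$ and $z$. □

The next lemma combines the consecutive-power argument of Schu [18] with the treatment of pseudomonotonicity in [5,15].

**Lemma 8.** *Suppose that, along a subsequence, $x_n\rightharpoonup x$ and the distances from $x_n$ to $x_{n-1},q_{n-1},z_{n-1},u_n,y_n,q_n,z_n$ tend to $0$. Then $x\in\Omega$.*

**Proof.** All limits are taken along the subsequence. By (4) and Lemma 1, $x_n-Wx_n\to0$. Also $x_n-S^nx_n\to0$ and $x_n-S^{n-1}x_n\to0$, so
$$\|x_n-Sx_n\|\le\|x_n-S^nx_n\|+(1+\theta_1)\|S^{n-1}x_n-x_n\|\to0.$$
Lemma 2 gives $Wx=Sx=x$.

Since $y_n\rightharpoonup x$, we have $x\in C$. If $Ax=0$, we are done. Otherwise $\liminf\|Ay_n\|>0$. Fix $y\in C$. The projection inequality for $y_n$ and Lemma 6 show that $t_n:=\max\{0,\langle Ay_n,y_n-y\rangle\}\to0$.

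The points $c_n=y+t_nAy_n/\|Ay_n\|^2$ tend to $y$ and satisfy $\langle Ay_n,c_n-y_n\rangle\ge0$. Thus $\langle Ac_n,c_n-y_n\rangle\ge0$, and in the limit $\langle Ay,y-x\rangle\ge0$. Lemma 3 completes the proof. □

**Theorem 1.** *Assume (C1)–(C4), and let $\Theta$ be given by (2) and (3) for the rule in use. If $\limsup\bar\theta_n/\alpha_n<\Theta$, then $x_n\to q^*$ from all starting points. In particular, this holds if $\{\alpha_n\}$ is nonincreasing and $\limsup\theta_n/\alpha_n<\Theta$.*

**Proof.** The second statement follows from the first, since then $\bar\theta_n/\alpha_n\le\sup_{m\ge n}\theta_m/\alpha_m$. Throughout the proof, $n$ is large.

We shall compare $q_n$ with a weighted average of the points $z_i$, $i\le n$. Let $\pi_1$ be the unit mass at $x_1$, and let $\pi_{n+1}$ be $\beta_n\pi_n$ plus mass $1-\beta_n$ at $z_n$. Write $m_n$ and $V_n$ for the mean and variance of $\pi_n$. With $e_n=\alpha_n(g(x_n)-\mu Fz_n)$,
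$$x_{n+1}-m_{n+1}=\beta_n(v_n-m_n)+e_n,\qquad V_{n+1}=\beta_nV_n+\beta_n(1-\beta_n)\|z_n-m_n\|^2.\tag{8}$$
Set
$$D_n=\|u_n-x_n\|^2+\|y_n-u_n\|^2+\|z_n-v_n\|^2,$$
$$M_n=V_n+\|x_n-m_n\|^2+\|x_n-x_{n-1}\|^2+\|x_n-q_{n-1}\|^2+\|x_n-z_{n-1}\|^2.$$
The points $u_n,v_n,y_n,q_n,z_n$ lie within $O(\sqrt{D_n})$ of $x_n$. We write $\mathcal N_n$ for any term that is
$$o\big(\alpha_n(1+\|x_n\|^2)+D_n+M_n\big).$$
Examples are $\alpha_n(1+\|x_n\|)\sqrt{D_n+M_n}$, $\|e_n\|^2$ and $\|e_n\|\sqrt{D_n+M_n}$. Finally, put $\Gamma_n=2\alpha_n(\langle b,x_n\rangle-\Delta\|x_n\|^2)$.

**Claim 1.** *We have*
$$\|x_{n+1}\|^2-\|x_n\|^2\le(1-\beta_n)(\|z_n\|^2-\|q_n\|^2)-(1-\beta)Q_n+\Gamma_n+\mathcal N_n,\tag{9}$$
*where*
$$Q_n=\frac{k}{\kappa_1}\|u_n-x_n\|^2+\big(\|u_n-y_n\|^2-\|q_n-y_n\|^2\big)+\beta\|z_n-v_n\|^2,$$
*with $k=1$ for Rule I and $k=1/(1-\beta)$ for Rule II.*

Expand the square in Step 3. The terms containing $e_n$ add up to
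$$2\alpha_n\langle(g-\mu F)x_n,x_n\rangle+\mathcal N_n\le\Gamma_n+\mathcal N_n.$$
The other terms are $\beta_n\|v_n\|^2+(1-\beta_n)\|z_n\|^2-\beta_n(1-\beta_n)\|z_n-v_n\|^2$. By (4), $\|u_n\|^2\le\|x_n\|^2-\|u_n-x_n\|^2/\kappa_1+\mathcal N_n$. Lemma 6 now gives (9).

**Claim 2.** *There are $c_1,c_2,C_1>0$ such that $\Psi_n=\|x_n\|^2+c_1M_n$ satisfies*
$$\Psi_{n+1}-\Psi_n\le C_1\alpha_n\|x_n\|^2+\Gamma_n-c_2(D_n+M_n)+\mathcal N_n.\tag{10}$$

The squared distances from $x_{n+1}$ to $x_n,q_n,z_n$ are $O(D_n)+\mathcal N_n$. Since $V_n+\|x_n-m_n\|^2=\int\|x_n-z\|^2d\pi_n(z)$, Young's inequality gives
$$M_{n+1}\le\tfrac{1+\beta}2M_n+O(D_n)+\mathcal N_n.$$
By Lemma 6, $Q_n$ dominates a positive multiple of $D_n$. Also $\|z_n\|^2-\|q_n\|^2\le3\theta_n\|q_n\|^2$, with $\theta_n=O(\alpha_n)$. So (10) follows from (9) when $c_1$ is small.

**Claim 3.** *Put $H_n=\int h_n\,d\pi_n$. For every $\varepsilon>0$, there are $\omega\in(0,1]$ and $B>0$ such that*
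$$\Phi_n=\|x_n\|^2+\omega\big(H_n+V_n/K\big)+B\|x_n-m_n\|^2$$
*satisfies*
$$\Phi_{n+1}-\Phi_n\le2(1-\beta)\Lambda(K)\bar\theta_n\|x_n\|^2+\Gamma_n+\varepsilon D_n+\mathcal N_n.\tag{11}$$

By (5),
$$\|z_n\|^2-\|q_n\|^2+\omega\frac{H_{n+1}-H_n}{1-\beta_n}\le\omega\int\big(h_n(q_n)-h_n\big)d\pi_n+(1-\omega)\big(h_n(q_n)-h_n(z_n)\big).$$
Apply Lemma 7 to the right side, and use $\int\|q_n-z\|^2d\pi_n(z)=\|q_n-m_n\|^2+V_n$. The term $V_n$ cancels against the increment of the variance in (8). Dropping the index $n$, we see from (8) and (9) that it suffices to prove
$$(1-\beta)(P-Q)+B\big(\beta^2\|v-m\|^2-\|x-m\|^2\big)\le\varepsilon D,\tag{12}$$
where
$$KP=\omega\|q-m\|^2+(1-\omega)\|q-z\|^2+\omega\beta\|z-m\|^2.$$
We shall use $\|a\|^2/K_1+\|a'\|^2/\kappa_2\ge\|a+a'\|^2/K$.

*Rule I.* Take $\omega=1$. Here $v=x$ and $Q\ge\|q-x\|^2/K+\beta\|z-x\|^2$. Since $K\ge1$, Young's inequality gives $P-Q\le\varepsilon D+C_\varepsilon\|x-m\|^2$. Thus (12) holds for large $B$.

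*Rule II.* Take $B=(1-\beta)/(\beta\kappa_1)$ and $\omega=(1-\beta)K_1/\kappa_1$, so that $1-\omega=\beta K_1$. Here $v=u$, and
$$\|u-m\|^2\le\frac{\|u-x\|^2}{1-\beta}+\frac{\|x-m\|^2}\beta.$$
Consequently, the left side of (12) is at most $(1-\beta)(P-Q')$, where
$$Q'=\frac{\omega\|u-m\|^2+(1-\omega)\|u-z\|^2}{K_1}+\frac{\|q-u\|^2}{\kappa_2}.$$
With $\bar z=\omega m+(1-\omega)z$, we have
$$Q'\ge\frac{\|q-\bar z\|^2}K+\omega\beta\|z-m\|^2,\qquad P=\frac{\|q-\bar z\|^2}K+\omega\beta\,\frac{K_1+1}K\|z-m\|^2.$$
Since $\kappa_2\ge1$, it follows that $P\le Q'$. This proves the claim.

**Claim 4.** *We have $x_n\to0$.*

Choose $a\in(0,\Delta/2)$ such that $(1-\beta)\Lambda(K)\bar\theta_n\le(\Delta-2a)\alpha_n$ for large $n$. Choose $\vartheta\in(0,1)$ with $\vartheta C_1\le a$, and apply Claim 3 with $\varepsilon=\vartheta c_2/2$.

By (5), the sequence $L_n=(1-\vartheta)\Phi_n+\vartheta\Psi_n$ satisfies $\|x_n\|^2\le L_n\le2\|x_n\|^2+O(M_n)$. From (10) and (11),
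$$L_{n+1}-L_n\le-3a\alpha_n\|x_n\|^2+2\alpha_n\langle b,x_n\rangle-\varepsilon(D_n+M_n)+\mathcal N_n.$$
Hence
$$L_{n+1}\le(1-a\alpha_n)L_n+\alpha_n\big(b_n+o(1)\big),\qquad b_n=2\langle b,x_n\rangle-\frac{\varepsilon(D_n+M_n)}{2\alpha_n}.$$
Since $b_n\le aL_n/2+2\|b\|^2/a$, the sequence $\{L_n\}$ is bounded, and so is $\{x_n\}$.

Suppose that $b_n$ stays above a positive constant along a subsequence. Then $D_n+M_n\to0$ along it. By Lemma 8, a further subsequence of $\{x_n\}$ converges weakly to some $x\in\Omega$ with $\langle b,x\rangle>0$, which is impossible. Thus $\limsup b_n\le0$, and Lemma 4 gives $L_n\to0$. □

We add two comparisons.

(i) Under the hypotheses of [5], where $\theta_n=o(\alpha_n)$, Claim 2 holds with $C_1=0$. For this it is enough that $\beta_n$ and $\sigma_n$ eventually stay in a compact subset of $(0,1)$. Claim 4 then works with $L_n=\Psi_n$. So the two conditions that [5] places on the iterates are always satisfied in that setting.

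(ii) If $S$ is linear, then $d_n$ comes from a norm, and the path in Lemma 7 can be taken to be a segment. Then $\|z\|-1=E(t)+\frac P2(\frac1t-1)+o(\theta)$ for fixed $t\in(0,1)$. Using (6) at $t=K/(K+1)$ replaces $\Lambda(K)$ by the smaller number $K/(K+1)$ in Theorem 1. An example showing that (3) is sharp must therefore have a nonlinear $S$.

## 4. Sharpness and Applicability of the Criterion

We first construct a planar operator that attains the gain allowed by Lemma 7 near one point. We then use infinitely many copies of it, with $g$ driving one copy after another to that point.

Fix one of the rules and a number $\nu'\in(0,\nu)$. Put
$$\kappa_2'=\frac{1+\nu'}{1-\nu'},\qquad K'=K_1+\kappa_2',\qquad s=s(K'),\qquad T=\sqrt2\,s,\qquad a_2=\frac{T\kappa_2'}{K'}.$$
Since $K'\ge1$, we have $s\ge1/e$. Let
$$(a_0,a_1)=\frac{TK_1}{K'}(0,1)\ \text{ for Rule I},\qquad (a_0,a_1)=\frac{TK_1}{K'}(\beta,1-\beta)\ \text{ for Rule II}.$$
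In both cases, $a_0+a_1+a_2=T$.

Define $\chi(w)=w(T-\sqrt2\log w)$ on $[s,1]$, and continue it by its tangent line for $w\le s$. Then $\chi(0)=\chi(1)=T$, and $\chi/w-\chi'=\sqrt2\max\{1,s/w\}$ on $(0,1]$. The function
$$G(w)=w+\frac{\chi(w)^2}{2w}-\frac12\int_0^w\chi'^2$$
has derivative $1-\frac12(\chi/w-\chi')^2$. Using (1), we obtain
$$\min_{(0,1]}G=G(s)=2s^2-2s\log s,\qquad 2G(s)-T^2-\frac{T^2}{K'}=2\Lambda(K').\tag{13}$$

Put $\psi(r)=T-\chi(1-r)$ for $r\ge0$ and $\psi(r)=0$ for $r<0$. Identify the plane with $\mathbb C$. For small $t>0$, consider the curve
$$\zeta_t(r)=r+i\sqrt t\,\psi(r),\qquad r\ge0,$$
and let $\ell_t(r)$ be its arclength from $0$. The oscillation of $\psi'$ on $(0,\infty)$ is at most $\sqrt2$. So all tangents lie within angle $\sqrt{t/2}$ of one direction, and each arc is at most $1+t$ times its chord.

The McShane extension [19]
$$\varphi_t(x)=\inf_{r\ge0}\big\{\ell_t(r)+(1+t)|x-\zeta_t(r)|\big\}$$
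is therefore $(1+t)$-Lipschitz and satisfies
$$\varphi_t\circ\zeta_t=\ell_t,\qquad \max\{0,\operatorname{Re}x\}\le\varphi_t(x)\le(1+t)|x|.\tag{14}$$
For $\rho\in(0,1]$, define $R_{t,\rho}(x)=\zeta_t\big(\ell_t^{-1}(\rho\varphi_t(x))\big)$. Then
$$R_{t,\rho}(0)=0,\qquad R_{t,\rho}^n=R_{t,\rho^n},\qquad \mathrm{Lip}(R_{t,\rho})\le\rho(1+t).\tag{15}$$

Steps 1 and 2 will act by the multipliers
$$\mathsf m_1(t)=1-\lambda+\lambda e^{ia_1\sqrt t/\lambda},\qquad \mathsf m_2(t)=1+ia_2\sqrt t-\frac{a_2^2t}{1+\nu'}.$$
They satisfy
$$\mathsf m_k=1+ia_k\sqrt t+O(t),\qquad|\mathsf m_1|^2=1-\frac{a_1^2t}{\kappa_1}+O(t^2),\qquad|\mathsf m_2|^2=1-\frac{a_2^2t}{\kappa_2'}+O(t^2).\tag{16}$$
Given $x\in\mathbb C$ and $b\in[0,1]$, one planar step is
$$u=\mathsf m_1x,\quad q=\mathsf m_2u,\quad z=R_{t,\rho}(q),\quad x^+=\beta v+(1-\beta-\alpha)z+\alpha b,\tag{17}$$
where $v=x$ for Rule I and $v=u$ for Rule II. Write $x=r+i\sqrt t\,\phi$ and call $\phi$ the height of $x$. Set
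$$Z_t=\{x:\ |x|\le2,\ r\ge-\sqrt t,\ |\phi-\psi(r)-a_0r|\le\varepsilon_0\}.$$

**Lemma 9.** *Let $0<\Lambda'<\Lambda(K')$. There are $\varepsilon_0\in(0,a_2/8]$ and $C_0\ge1$ such that the following statements hold for all sufficiently small $t,\alpha>0$, all $\rho\in[1-\varepsilon_0t,1]$, all $b\in[0,1]$ and all $x\in Z_t$.*

*(a) If $|x^+|\le2$, then $x^+\in Z_t$.*

*(b) $\operatorname{Re}x^+\ge r+\alpha(b-r-C_0\sqrt t)-C_0t$.*

*(c) If $|r-1|\le\varepsilon_0$, then the term $-C_0t$ in (b) can be replaced by $(1-\beta)\Lambda't$.*

**Proof.** By (16), the real parts of $v$ and $q$ are $r+O(t)$. By (14) and $\ell_t'=1+O(t)$,
$$\max\{0,r-O(t)\}\le\operatorname{Re}z\le r+O(\sqrt t).$$
This gives (b). It also shows that $x^+=r^++i\sqrt t\,\phi^+$ satisfies
$$r^+\ge-\beta\sqrt t-O(t),\qquad \phi^+-\psi(r^+)-a_0r^+=\beta\big(\phi-\psi(r)-a_0r\big)+O(\sqrt t+\alpha).$$
This gives (a).

For (c), put $\tilde x=\beta v+(1-\beta)z$. It suffices to show that
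$$\liminf\frac{\operatorname{Re}\tilde x-r}t\ge(1-\beta)\Lambda(K')\quad\text{as }\Big(t,\frac{1-\rho}t,r,\phi\Big)\to(0,0,1,a_0).\tag{18}$$
In this limit, $r_q:=\operatorname{Re}q\to1$. The heights of $u,q,z,\tilde x$ tend to $a_0+a_1,\ T,\ 0,\ a_0$, respectively.

We bound $\varphi_t(q)-\ell_t(r_q)$ from below. It is the infimum over $r'\ge0$ of
$$\mathcal E(r')=(1+t)|q-\zeta_t(r')|+\ell_t(r')-\ell_t(r_q).$$
Fix a small $w_0>0$ and distinguish three cases.

- If $r'\le r_q-w_0$, Taylor's formula gives $\mathcal E(r')/t=G(1-r')+o(1)$ uniformly.
- If $|r'-r_q|\le w_0$, the heights of $q$ and $\zeta_t(r')$ differ by at least $T/2$. Thus $\mathcal E(r')/t\ge T^2/(9w_0)-O(1)$, which exceeds $G(s)$ when $w_0$ is small.
- If $r'\ge r_q+w_0$, then $\mathcal E(r')\ge w_0$.

Hence $\varphi_t(q)-\ell_t(r_q)\ge tG(s)+o(t)$. By (14), this difference is also $O(t)$. It follows that $\operatorname{Re}z-r_q=O(t)$ and $\operatorname{Re}z-r_q\ge tG(s)+o(t)$. Therefore,
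$$|z|^2-|q|^2\ge t\big(2G(s)-T^2\big)+o(t).$$

Now use $|\tilde x|^2=\beta|v|^2+(1-\beta)|z|^2-\beta(1-\beta)|v-z|^2$ together with (16). For either rule,
$$\frac{|\tilde x|^2-|x|^2}{1-\beta}=|z|^2-|q|^2-t\Big(\frac{(a_0+a_1)^2}{K_1}+\frac{a_2^2}{\kappa_2'}\Big)+o(t).$$
The bracket equals $T^2/K'$, so by (13) the right side is at least $2t\Lambda(K')+o(t)$. The heights of $\tilde x$ and $x$ have the same limit, and (18) follows. □

**Theorem 2.** *Fix either rule, numbers $\beta,\sigma,\nu,l\in(0,1)$ and $\gamma>0$, and weights $0<\xi_i\le\bar\xi<1$. Let*
$$c>\frac1{(1-\beta)\Lambda(K)}.$$
*Then there are data on $H=\ell^2$ satisfying (C1)–(C4), with $C=H$, $\mu=1$, $F=I$ and some $\delta\in(0,1)$, such that the following hold.*

*(a) $\beta_n=\beta$, $\sigma_n=\sigma$, $\epsilon_n=0$, and $\alpha_n=(n+n_0)^{-p}<1-\beta$ for some $n_0$ and some $p\in(0,\frac12)$.*

*(b) $\theta_n=c(\mu\eta-\delta)\alpha_n$ and $\Omega=\{0\}$.*

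*(c) The iterates starting from $x_0=x_1=0$ satisfy $\|x_n\|\to\infty$.*

**Proof.** We choose the constants in the following order.

1. Take $\nu'\in(0,\nu)$, $\Lambda'<\Lambda(K')$, $c'<c$ and $\varepsilon\in(0,1)$, all positive, with $(1-\beta)\Lambda'c'=1+4\varepsilon$. Take $\varepsilon_0$ and $C_0$ from Lemma 9.
2. Take $\Delta>0$ with $(4+C_0c)\Delta\le\varepsilon_0$. Put $\delta=1-\Delta$, $\delta'=1-(1+\varepsilon)\Delta$ and $B=3/(\varepsilon\Delta)$.
3. Take $0<\varepsilon_1\le10^{-3}B^{-2}$ with $\delta'^2+4B\varepsilon_1\le\delta^2$.
4. Take $p\in(0,\frac12)$ with $c'\varepsilon_0^{-p}\le c$ and $(1+4\varepsilon)(\varepsilon_1/4)^{2p}\ge1+3\varepsilon$.
5. Take $n_0$ so large that all $\alpha_n$, and all the numbers $t_j$ below, are as small as the argument requires.

Put $\tau_n=\sum_{i<n}\alpha_i$ and $k_n=1+\lfloor\varepsilon_1\tau_n\rfloor$. Let $N_j$ be the last $n$ with $k_n\le j$, and set
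$$t_j=c'\Delta\alpha_{N_j},\qquad\rho_j=\exp(-\varepsilon_0t_j/N_j).$$
On $\ell^2(\mathbb C)$, viewed as a real Hilbert space, define
$$(Sx)_j=R_{t_j,\rho_j}(x_j),\qquad(S_1x)_j=e^{ia_1\sqrt{t_j}/\lambda}x_j,\qquad S_2=S_3=\dots=I.$$
Step 1 then multiplies the $j$th coordinate by $\mathsf m_1(t_j)$.

**Claim 1.** *We have $\mathrm{Lip}(S^n)\le1+c\Delta\alpha_n$.*

If $n\ge N_j/\varepsilon_0$, then $\rho_j^n(1+t_j)\le1$. Otherwise $\alpha_{N_j}\le\varepsilon_0^{-p}\alpha_n$, so $t_j\le c\Delta\alpha_n$. The claim follows from (15).

We now prescribe the orbit, and afterwards find $g$ and $A$ that generate it. Let $x_1=0$. Obtain $x_{n+1,j}$ from $x_{n,j}$ by (17), with $t=t_j$, $\rho=\rho_j^n$, $\alpha=\alpha_n$ and
$$b=b_{n,j}=\begin{cases}\delta',&j\le k_n,\\ \delta'\min\{1,|x_{n,j-1}|\},&j>k_n.\end{cases}$$
For $n\ge2$, the last nonzero coordinate of $x_n$ has index $n-1$.

**Claim 2.** *If $j\ge k_n$, then $x_{n,j}\in Z_{t_j}$. If $k_n\le j\le\tau_n/B$, then $\operatorname{Re}x_{n,j}\ge1$. Moreover,*
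$$|x_{n,j}|\le\min\{2,\,2^{2+3\tau_n-j}\},\qquad\frac{\tau_n}{2B}-1\le\|x_n\|^2\le12(1+\tau_n).\tag{19}$$

Since $c\Delta\le\frac12$, Claim 1 and (16) give
$$|x_{n+1,j}|\le(1-\alpha_n/2)|x_{n,j}|+\alpha_nb_{n,j}.$$
The coordinate bound follows by induction, using $k_n\le1+\tau_n$ and $1+2\alpha_n\le2^{3\alpha_n}$. Summing over $j$ gives the upper bound on $\|x_n\|^2$. For $n\le N_j$ we have $\rho_j^n\ge1-\varepsilon_0t_j$, so Lemma 9(a) gives the first assertion.

Next, suppose that $n\le N_j$ and $\tau_n\ge j-1$. Then
$$(N_j-n)\alpha_{N_j}\le\tau_{N_j}<\frac{1+\tau_n}{\varepsilon_1}\le\frac{3(n+n_0)^{1-p}}{\varepsilon_1}.$$
So $X=(N_j+n_0)/(n+n_0)$ satisfies $(X-1)/\sqrt X\le3/\varepsilon_1$, and hence $X\le(4/\varepsilon_1)^2$. Consequently,
$$t_j\le c\Delta\alpha_n,\qquad(1-\beta)\Lambda't_j\ge(1+3\varepsilon)\Delta\alpha_n.$$
If in addition $b_{n,j}=\delta'$, we claim that
$$\operatorname{Re}x_{n+1,j}\ge\min\{1,\ \operatorname{Re}x_{n,j}+\varepsilon\Delta\alpha_n\}.\tag{20}$$
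Write $r=\operatorname{Re}x_{n,j}$. We may assume that $C_0\sqrt{t_j}\le\varepsilon\Delta$.

- If $r<1-\varepsilon_0$, Lemma 9(b) gives an increase of at least $\Delta\alpha_n$.
- If $|r-1|\le\varepsilon_0$, Lemma 9(c) gives $\operatorname{Re}x_{n+1,j}\ge r+\alpha_n(1-r+\varepsilon\Delta)$.
- If $r>1+\varepsilon_0$, Lemma 9(b) gives $\operatorname{Re}x_{n+1,j}\ge1$, because $\alpha_n$ is small.

This proves (20).

We prove the second assertion by induction on $j$. Let $k_n\le j\le\tau_n/B$, and consider the steps $m<n$ with $\tau_m\ge(j-1)B$. At each of them $b_{m,j}=\delta'$, either because $k_m=j$ or by the induction hypothesis. Their parameters $\alpha_m$ sum to at least $B-1\ge2/(\varepsilon\Delta)$. Since the real part starts above $-1$, (20) gives $\operatorname{Re}x_{n,j}\ge1$. Counting these coordinates gives the lower bound in (19).

**Claim 3.** *There is a $\delta$-Lipschitz map $g:H\to H$ with $g(x_n)=b_n:=(b_{n,j})_j$ for all $n$.*

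Let $n<m$. The coordinates $j\le k_n$ contribute nothing to $\|b_n-b_m\|^2$, and those with $j>k_m$ contribute at most $\delta'^2\|x_n-x_m\|^2$. By Claim 2, the remaining coordinates contribute nothing unless
$$k_m>k_n\quad\text{and}\quad\tau_n<B(k_m-1).$$
In that case they contribute at most $\varepsilon_1\tau_m$. We then also have $\varepsilon_1\tau_m\ge1$ and $\tau_n<B\varepsilon_1\tau_m$, so (19) gives
$$\|x_m-x_n\|\ge\sqrt{\tau_m}\Big(\sqrt{\tfrac1{2B}-\varepsilon_1}-\sqrt{12\varepsilon_1(1+B)}\Big)\ge\sqrt{\frac{\tau_m}{4B}}.$$
In all cases,
$$\|b_n-b_m\|^2\le(\delta'^2+4B\varepsilon_1)\|x_n-x_m\|^2\le\delta^2\|x_n-x_m\|^2.$$
Lemma 5 now provides $g$.

**Claim 4.** *There is an operator $A$ satisfying (C2) for which Step 2 multiplies $u_{n,j}=\mathsf m_1(t_j)x_{n,j}$ by $\mathsf m_2(t_j)$.*

Put $a_3=a_2/(1+\nu')$ and define the skew operator $J$ by $(Jx)_j=-ia_3\sqrt{t_j}\,x_j$. Let
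$$y_n=u_n-Ju_n,\qquad d(x)=\inf_m\|x-u_m\|.$$
Since $\|u_m\|\to\infty$, on each bounded set $d$ is the minimum of finitely many distance functions. It is therefore weakly sequentially lower semicontinuous. We show that, for some $C_2>0$,
$$\nu'\|Jy_n\|\le C_2\,d(y_n)\quad\forall n.\tag{21}$$

We have $y_1=0$. For $n\ge2$, comparison of supports shows that $y_n\ne u_m$ for $m\ne n$, and $y_n\ne u_n$ because $J$ is injective. Hence $d(y_n)>0$, and it suffices to consider large $n$.

Put $p'=p/(1-p)<1$. Then $t_j\asymp j^{-p'}$, and (19) gives $\|Jy_n\|^2=O(\tau_n^{1-p'})$. Also
$$\|y_n-u_m\|\ge\tfrac12\|(I-J)x_n-x_m\|.$$
If $k_m>\tau_n/(2B)$, then (19) and the choice of $\varepsilon_1$ give $\|x_m\|\ge3\|x_n\|$. In this case $\|y_n-u_m\|\ge\|x_n\|/2$.

Otherwise, consider $\tau_n/(2B)\le j\le\tau_n/B$. By Claim 2, both $x_{n,j}$ and $x_{m,j}$ lie in $Z_{t_j}$, and $\operatorname{Re}x_{n,j}\ge1$. The $2$-Lipschitz function
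$$x\mapsto\operatorname{Im}x-\sqrt{t_j}\,\big(\psi(\operatorname{Re}x)+a_0\operatorname{Re}x\big)$$
is at most $\varepsilon_0\sqrt{t_j}$ at $x_{m,j}$. At $((I-J)x_n)_j$ it is at least $(a_3-\varepsilon_0-O(t_j))\sqrt{t_j}$. Since $\varepsilon_0\le a_3/4$, these two coordinates are at least $a_3\sqrt{t_j}/8$ apart. Summing over $j$ bounds $\|y_n-u_m\|^2$ below by a fixed positive multiple of $\tau_n^{1-p'}$. This proves (21).

Let $\Pi_r$ be the projection onto the closed ball of radius $r$ about $0$, and define
$$\gamma Ax=Jx+\Pi_{C_2d(x)}(\nu'Jx).$$
The operator $A$ is Lipschitz. It is pseudomonotone, since $Ax$ is a positive multiple of $Jx$ and $J$ is monotone. Its norm,
$$\gamma\|Ax\|=\|Jx\|+\min\{\nu'\|Jx\|,\,C_2d(x)\},$$
is weakly sequentially lower semicontinuous. Its only zero is $0$, so $\Omega=\{0\}$.

By construction and (21), $\gamma Au_n=Ju_n$ and $\gamma Ay_n=(1+\nu')Jy_n$. Since $\|J\|$ is small,
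$$\gamma\|Au_n-Ay_n\|\le(\nu'+2\|J\|)\|Ju_n\|\le\nu\|u_n-y_n\|.$$
So the line search accepts $\varsigma_n=\gamma$. Then $C_n=H$ and $q_n=u_n-(1+\nu')Jy_n$, which is the required multiplication.

By Claims 3 and 4, the rule generates the prescribed sequence. By (19), $\|x_n\|\to\infty$. □

**Example 1 (comparison of the rules).** By (2), $K$ is smaller for Rule II than for Rule I exactly when $\kappa_1>1$. So Rule II has the larger threshold when $\sigma\xi_1>\frac12$, and Rule I has the larger threshold when $\sigma\xi_1<\frac12$.

The parameters in Section 4 of [5] give $\nu=\Delta=\frac12$ and $\sigma=\beta=\frac13$, which favours Rule I. With $\xi_1=\frac12$, the thresholds are about $0.866$ for Rule I and $0.864$ for Rule II. The elementary bound is $0.75$.

**Example 2 (one firmly nonexpansive constraint).** Let $Q$ be firmly nonexpansive with $\mathrm{Fix}(Q)\cap\mathrm{Fix}(S)\ne\emptyset$, let $g$ be a $\delta$-contraction, and let $\beta\in(0,1)$. Consider
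$$x_{n+1}=\alpha_ng(x_n)+\beta x_n+(1-\beta-\alpha_n)S^nQx_n,\qquad\alpha_n\downarrow0,\quad\sum\alpha_n=\infty.$$
This iteration converges strongly to a common fixed point if
$$\limsup\frac{\theta_n}{\alpha_n}<\frac e2\cdot\frac{1-\delta}{1-\beta},$$
and $e/2$ cannot be replaced by a larger number.

Indeed, the proof of Theorem 1 for Rule I applies with $u_n=x_n$, $y_n=q_n=Qx_n$ and $K=\kappa_2=1$, the $\kappa_1$-terms being absent. For sharpness, take $K_1=0$, $\kappa_2'=1$, $\mathsf m_1=1$ and $\mathsf m_2=(1-ia_2\sqrt t)^{-1}$ in the construction. Coordinatewise multiplication by $\mathsf m_2(t_j)$ is firmly nonexpansive and satisfies (16). It serves as $Q$, and Claim 4 is not needed.

## 5. Conclusions

Under (C1)–(C4) with nonincreasing viscosity parameters, the worst-case threshold for $\limsup\theta_n/\alpha_n$ in the two rules of [5] is given by (3). It exceeds the elementary bound because the powers of $S$ share an invariant metric. It is smaller than the bound valid for linear $S$, because shortest paths in that metric can spiral. Neither rule is better than the other for all parameters.

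Two cases remain undecided. We do not treat equality, $\limsup\theta_n/\alpha_n=\Theta$. Also, Theorem 2 chooses $p$ and $\delta$ according to $c$, so a larger constant may be admissible for one prescribed sequence $\{\alpha_n\}$ or one prescribed $\delta$.

## References

1. Goebel, K.; Kirk, W.A. A fixed point theorem for asymptotically nonexpansive mappings. *Proc. Am. Math. Soc.* **1972**, *35*, 171–174.
2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metod.* **1976**, *12*, 747–756.
3. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
4. Ceng, L.C.; Shang, M.J. Hybrid inertial subgradient extragradient methods for variational inequalities and fixed point problems involving asymptotically nonexpansive mappings. *Optimization* **2021**, *70*, 715–740.
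5. Cui, Y.L.; Ceng, L.C.; Zhang, F.F.; Wang, C.S.; Li, J.Y.; Hu, H.Y.; He, L. Modified Mann-type subgradient extragradient rules for variational inequalities and common fixed points implicating countably many nonexpansive operators. *Mathematics* **2022**, *10*, 1949.
6. Lim, T.C.; Xu, H.K. Fixed point theorems for asymptotically nonexpansive mappings. *Nonlinear Anal.* **1994**, *22*, 1345–1355.
7. Pan, C.; Wang, Y. Generalized viscosity implicit iterative process for asymptotically non-expansive mappings in Banach spaces. *Mathematics* **2019**, *7*, 379.
8. Bravo, M.; Cominetti, R.; Lee, J. Minimax-optimal Halpern iterations for Lipschitz maps. *arXiv* **2026**, arXiv:2601.15996.
9. The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space. *arXiv* **2026**, arXiv:2612.23254.
10. Goebel, K.; Kirk, W.A. A fixed point theorem for transformations whose iterates have uniform Lipschitz constant. *Studia Math.* **1973**, *47*, 135–140.
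11. John, F. Rotation and strain. *Commun. Pure Appl. Math.* **1961**, *14*, 391–413.
12. Shimoji, K.; Takahashi, W. Strong convergence to common fixed points of infinite nonexpansive mappings and applications. *Taiwan. J. Math.* **2001**, *5*, 387–404.
13. Chang, S.S.; Lee, H.W.J.; Chan, C.K. A new method for solving equilibrium problem fixed point problem and variational inequality problem with application to optimization. *Nonlinear Anal.* **2009**, *70*, 3307–3319.
14. Lin, P.K.; Tan, K.K.; Xu, H.K. Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings. *Nonlinear Anal.* **1995**, *24*, 929–946.
15. Xie, Z.; Cai, G.; Li, X.; Dong, Q.L. Strong convergence of the modified inertial extragradient method with line-search process for solving variational inequality problems in Hilbert spaces. *J. Sci. Comput.* **2021**, *88*.
16. Xu, H.K.; Kim, T.H. Convergence of hybrid steepest-descent methods for variational inequalities. *J. Optim. Theory Appl.* **2003**, *119*, 185–201.
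17. Valentine, F.A. A Lipschitz condition preserving extension for a vector function. *Am. J. Math.* **1945**, *67*, 83–93.
18. Schu, J. Iterative construction of fixed points of asymptotically nonexpansive mappings. *J. Math. Anal. Appl.* **1991**, *158*, 407–413.
19. McShane, E.J. Extension of range of functions. *Bull. Am. Math. Soc.* **1934**, *40*, 837–842.
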